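# Minimax rates for the indices of functional smooth random-effects models on a fixed grid

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider response curves with $K$ principal components, each of whose scores depends on a covariate vector through its own single-index model. The curves are measured at $m$ fixed times, possibly with $m<K$, with errors of unknown covariance. The eigenfunctions and links are unknown and range over a small neighbourhood of any given system that satisfies two non-degeneracy conditions, which exclude cancelling components and polynomial links of low degree. We show that, when the indices may be arbitrarily close, the minimax rate for estimating the set of indices is $n^{-1/(2r)}$ with $r=2K-1-D$. Here $D$ is the least degree of a rational curve that interpolates the sampled eigenfunctions and the links, in a limiting sense. If the indices are separated by a small $\delta$, the rate is $\min(n^{-1/(2r)},n^{-1/2}\delta^{1-r})$. For links that are linearly independent modulo polynomials of low degree, $r$ is of order $K/m$ for $m\leqslant K$ and almost all eigenfunction values. Near the eigenfunctions of Brownian motion, however, an equispaced grid gives $r=K-m+1$.

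*Keywords*: Functional regression; Minimax lower bound; Principal components; Rational curve; Single-index model; Super-resolution

## 1. Introduction

A common way to relate a sample of curves to covariates is to regress the principal component scores on the covariates. In the functional smooth random-effects model of Chiou *et al.* (2003), the $k$th of $K$ scores has conditional mean $\alpha_k(\beta_k^{\mathrm T}\mathbf Z)$, with an unknown link $\alpha_k$ and an unknown index $\beta_k$. Their consistency result lets both the number $n$ of curves and the number $m$ of measurements per curve increase. Their $n^{-1/2}$-rate for the indices, which builds on Chiou and Müller (1998), treats the eigenfunctions as known and the scores as observed. We ask how much of this rate survives when the eigenfunctions are unknown and $m$ is fixed.

For longitudinal responses with one common index, Jiang and Wang (2011) obtained $n^{1/2}$-consistent estimators. With several indices, each measurement is an unknown mixture of ridge functions, as in projection pursuit (Friedman and Stuetzle, 1981; Yuan, 2011). The difficult case is the one in which the scores have nearly the same index.

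Sharp results for nearly coincident parameters are available in other settings. The locations of $K$ point masses with scalar amplitudes are determined by their moments with Hölder exponent $1/(2K-1)$; see Heinrich and Kahn (2018) and Wu and Yang (2020) for mixtures, and Batenkov *et al.* (2021) for super-resolution. For linearly independent vector amplitudes, Liu *et al.* (2022) obtained the exponent $1/K$; see also Li *et al.* (2022). These are the closest results that we know, and they correspond to the two extreme cases of our problem with $m=1$. Without noise, partial realization theory (Tether, 1970; Kalman, 1971) shows that the number of moments needed to determine a linear system is the sum of its observability and controllability indices. Our proofs make that principle quantitative, uniformly over all ways in which the indices can coalesce.

Under two non-degeneracy conditions, we find the exact minimax rate near every system of eigenfunctions and links, for every fixed grid. The set of indices can be estimated consistently without letting $m$ increase. The rate $n^{-1/2}$ holds uniformly in the indices if and only if the sampled eigenfunctions and the links, modulo polynomials of low degree, both have rank $K$. In general the rate is not determined by these ranks. It depends on the degree of an interpolating rational curve, and so on the placing of the measurements as well as on their number.

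Section 2 describes the model. The estimator and the minimax results are in Section 3, and Section 4 applies them to the choice of the grid. Section 5 contains concluding remarks. Proofs are in Appendices A–D.

## 2. Functional smooth random-effects model on a fixed grid

Fix known integers $K\geqslant2$ and $p\geqslant 2$, and distinct times $t_1,\ldots,t_m\in[0,1]$. Let

$$X(t)=\mu(t)+\sum_{k=1}^K A_k\,\rho_k(t),\qquad E(A_k|\mathbf Z)=\alpha_k(\beta_k^{\mathrm T}\mathbf Z).$$

We observe $n$ independent copies of $(\mathbf Z,Y)$, where $Y=(X(t_1),\ldots,X(t_m))^{\mathrm T}+U$. Our assumptions involve constants $M>0$ and $c_0\in(0,1)$.

(a) The $\rho_k\in C^2[0,1]$ are orthonormal. The $A_k$ are uncorrelated, with mean 0 and variances $\lambda_1\geqslant\ldots\geqslant\lambda_K>0$.

(b) The links $\alpha_k\in C^2[-1,1]$ satisfy $\|\alpha_k'\|_\infty\leqslant M$. Each $\beta_k$ is a unit vector with first co-ordinate at least $c_0$.

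(c) The covariate $\mathbf Z$ takes values in the unit ball $\mathbb B\subset\mathbb R^p$, on which it has an unknown density $f\geqslant1/M$.

(d) The error vector $U$ is independent of $(X,\mathbf Z)$, with mean 0 and unknown covariance, and $E\|Y\|^2\leqslant M$.

The indices are *$\delta$-separated* if $\|\beta_k-\beta_l\|\geqslant\delta$ for $k\ne l$. The value $\delta=0$ imposes no restriction. The loss is the Hausdorff distance $d_{\mathrm H}(\hat\beta,\beta)$ between the estimated and the true sets of indices.

Let $G_0,G_1,\ldots$ be the orthonormal polynomials for the weight $(1-u^2)^{(p-1)/2}$ on $[-1,1]$, and let $y_{kl}$ be the coefficient of $G_l$ in $\alpha_k$. Put

$$x_k=(\rho_k(t_1),\ldots,\rho_k(t_m))^{\mathrm T}\in\mathbb R^m,\qquad y_k=(y_{kl})_{l\geqslant 2K-1}\in\ell^2 .$$

Thus $y_k$ represents $\alpha_k$ modulo polynomials of degree at most $2K-2$. We regard $\mathbf x=(x_1,\ldots,x_K)$ as the linear map $w\mapsto\sum w_kx_k$ on $\mathbb R^K$, and similarly for $\mathbf y$. Any pair $(\mathbf x,\mathbf y)$ of such maps is called a *configuration*. Distances between configurations are measured by the larger of the two operator norms. The non-degeneracy conditions are as follows.

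*Condition 1.* For every non-empty $S\subset\{1,\ldots,K\}$, $\sum_{k\in S}x_k\otimes y_k\neq0$.

*Condition 2.* Every linear combination of the links that is a polynomial of degree at most $2K-2$ is constant.

Condition 1 prevents components that share an index from cancelling in $E(Y|\mathbf Z)$. Condition 2 is used only for the lower bound. We call the links *independent* if $y_1,\ldots,y_K$ are linearly independent. In that case condition 2 is automatic, and condition 1 says only that no eigenfunction vanishes on the whole grid.

## 3. Estimation of the indices

### 3.1. Preliminaries

Let $b=(b_1,\ldots,b_K)$ have distinct real entries. We say that $\mathbf x$ has *degree at most $d$ at $b$* if

$$x_k=s_k\,P(b_k),\qquad k=1,\ldots,K, \tag{1}$$

for non-zero reals $s_k$ and a vector-valued polynomial $P$ of degree at most $d$. Geometrically, the points of projective space represented by the $x_k$ lie on a rational curve of degree at most $d$. The same definition applies to $\mathbf y$. By Lagrange interpolation, degree $K-1$ always suffices.

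Let $D(\mathbf x,\mathbf y)$ be the least value of $d_1+d_2$ such that $(\mathbf x,\mathbf y)$ is a limit of configurations whose two parts have degrees at most $d_1\geqslant0$ and $d_2\geqslant0$ at a common $b$. The vector $b$ may vary along the sequence. The *exponent* of the configuration is

$$r(\mathbf x,\mathbf y)=2K-1-D(\mathbf x,\mathbf y)\in\{1,\ldots,2K-1\}. \tag{2}$$

The sets $\{D\leqslant d\}$ are closed, so a sufficiently small perturbation cannot increase the exponent.

### 3.2. Estimation algorithm

For a multi-index $J$ of order $|J|=l$, let $\psi_J(z)=\kappa_l\,\partial^J(1-\|z\|^2)^l$. With suitable constants $\kappa_l$, the regression function $F(z)=E(Y|\mathbf Z=z)$ satisfies

$$T_J:=\int_{\mathbb B}F(z)\,\psi_J(z)\,\mathrm dz=\sum_{k=1}^K x_k\,y_{kl}\,\beta_k^J,\qquad l=|J|\geqslant1. \tag{3}$$

This is a form of the classical expansion of ridge functions on a ball (Logan and Shepp, 1975; Petrushev, 1998) and is verified in Appendix B. We estimate $T_J$ with balancing weights, as in Hirshberg and Wager (2021), which requires no smoothness of $f$.

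Let $\mathcal G$ consist of the functions $z\mapsto g(\beta^{\mathrm T}z)$ with $\|\beta\|=1$, $|g|\leqslant1$ and $g$ 1-Lipschitz. Given a compact set $\mathcal K$ of configurations, a separation $\delta$ and an integer $L$, the steps are as follows.

(a) For each $J$ with $2K-1\leqslant|J|\leqslant L$, choose weights $|\gamma_i|\leqslant M\sup_{\mathbb B}|\psi_J|$ that minimize

$$\sup_{G\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\gamma_i\,G(\mathbf Z_i)-\int_{\mathbb B}G\psi_J\Big|. \tag{4}$$

(b) Put $\hat T_J=n^{-1}\sum_i\gamma_iY_i$.

(c) Minimize $\max_J\|\hat T_J-\sum_kx_ky_{k|J|}\beta_k^J\|$ over $(\mathbf x,\mathbf y)\in\mathcal K$ and $\delta$-separated indices that satisfy assumption (b). Report the indices $\hat\beta$.

Both minimizations are of continuous functions over compact sets, so measurable minimizers exist.

### 3.3. Minimax results

Write
$$R_n(\delta,r)=\min\{n^{-1/(2r)},\ n^{-1/2}\delta^{1-r}\},\qquad R_n(0,r)=n^{-1/(2r)}.$$

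**Theorem 1.** Let $\mathcal K$ be a compact set of configurations that satisfy condition 1, and let $r$ be their largest exponent. There are $L$ and $C$, not depending on $n$ or $\delta\in[0,1]$, such that

$$E\{d_{\mathrm H}(\hat\beta,\beta)\}\leqslant C\,R_n(\delta,r)$$

whenever assumptions (a)–(d) hold, the configuration lies in $\mathcal K$ and the indices are $\delta$-separated.

The next result shows that the exponent cannot be improved. Fix orthonormal $\rho_k^0\in C^2[0,1]$ and functions $\alpha_k^0\in C^2[-1,1]$. Since $E(A_k)=0$ determines the additive constant in a link, we compare links by $|g|_*=\|g'\|_\infty+\|g''\|_\infty$. Let $\mathcal P(\eta,\delta)$ be the set of models that satisfy assumptions (a)–(d), have $\delta$-separated indices and obey

$$\|\rho_k-\rho_k^0\|_{C^2}\leqslant\eta,\qquad|\alpha_k-\alpha_k^0|_*\leqslant\eta,\qquad k=1,\ldots,K.$$

**Theorem 2.** Suppose that $(\rho^0,\alpha^0)$ satisfies conditions 1 and 2, and let $r$ be its exponent (2). For every sufficiently large $M$ and sufficiently small $\eta>0$, there are positive $c$, $C$, $\delta_0$ and $n_0$ such that

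$$c\,R_n(\delta,r)\leqslant\inf_{\hat\beta}\ \sup_{\mathcal P(\eta,\delta)}E\{d_{\mathrm H}(\hat\beta,\beta)\}\leqslant C\,R_n(\delta,r) \tag{5}$$

for all $n\geqslant n_0$ and $0\leqslant\delta\leqslant\delta_0$. The infimum is over all estimators. The lower bound holds in a submodel in which $\mu=0$, $\mathbf Z$ is uniform and the eigenvalues are fixed and distinct. If the links $\alpha_k^0$ are independent, it also holds with $U=0$.

The radius $\eta$ does not shrink with $n$. For a fixed small $\delta>0$ the rate is $n^{-1/2}$, but its constant necessarily grows like $\delta^{1-r}$ as the indices approach each other.

## 4. Application to the number and placing of measurements

### 4.1. Number of measurements

Let $d(\mathbf x)$ be the least $d$ such that $\mathbf x$ is a limit of maps of the form (1).

**Theorem 3.** Let condition 1 hold, and let $m_0$ and $q$ be the ranks of $\mathbf x$ and $\mathbf y$.

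(a) We have
$$\lceil K/m_0\rceil+\lceil K/q\rceil-1\leqslant r\leqslant2K+1-m_0-q.$$
In particular, $r=1$ if and only if $m_0=q=K$.

(b) If the links are independent, then $r=K-d(\mathbf x)$. If also $K\geqslant3$, then for Lebesgue almost every $\mathbf x$,
$$\lceil K/m\rceil\leqslant r\leqslant1+(2K-4)/m .$$

(c) If the links are independent, $K\geqslant3$ and $m=3$, then $r\geqslant\lfloor(2K-1)/3\rfloor$, with equality for almost every $\mathbf x$.

In the setting of theorem 2, a rate of $n^{-1/2}$ without separation therefore requires at least $K$ measurements per curve. For independent links, any $K$ times at which $\mathbf x$ is invertible suffice. Such times exist because the eigenfunctions are linearly independent. For $m=1$, part (a) gives $r=2K-1$ when $q=1$ and $r=K$ when $q=K$, which are the two exponents recalled in Section 1.

### 4.2. Equispaced and irregular grids

The upper bound in theorem 3, part (a), is attained by a standard eigenbasis on a standard grid.

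**Theorem 4.** Let $\rho_k(t)=\sqrt2\sin\{(k-\tfrac12)\pi t\}$, the eigenfunctions of Brownian motion. Let the links be independent and $m\leqslant K$.

(a) For the grid $t_j=j/m$, condition 1 holds and $r=K-m+1$.

(b) If $m(m+1)/2\geqslant K$, then for almost every grid condition 1 holds and $r\leqslant(K+1)/2$.

Near these eigenfunctions, about $\sqrt{2K}$ irregular measurements thus give at least the minimax rate of $K/2$ equispaced measurements. For example, take $K=6$, $m=3$ and $\delta=0$. The rate (5) is $n^{-1/8}$ on the equispaced grid. By theorems 3(c) and 4(b), it is exactly $n^{-1/6}$ on almost every grid, although the ranks are the same. Table 1 gives further values.

**Table 1.** Exponent $r$ for $m=3$ measurements and independent links

| $K$ | 3 | 4 | 5 | 6 | 9 | 12 |
|---|---|---|---|---|---|---|
| Brownian eigenfunctions, equispaced grid | 1 | 2 | 3 | 4 | 7 | 10 |
| Almost every $\mathbf x$ | 1 | 2 | 3 | 3 | 5 | 7 |

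## 5. Discussion and concluding remarks

Under conditions 1 and 2, the single integer (2) measures the cost of replacing observed scores by measurements on a fixed grid. This cost does not come from close eigenvalues, and for independent links it does not come from measurement errors either.

The upper bounds concern the unlabelled set of indices, with $K$ known. Condition 1 excludes links that are polynomials of degree at most $2K-2$. Some exclusion is needed, since for $m=1$ a sum of linear ridge functions does not determine their directions, but we do not claim that this degree is always the smallest possible. The estimator involves a non-convex minimization and serves to establish the rate.

Two questions remain open. The first is the exact rate when the links are dependent and $U$ is known to vanish, in which case the covariance of the curves may carry additional information. The second is whether the bound in theorem 4(b) can be improved to order $K/m$.

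## Appendix A: Degrees and local moments

Write $B=\operatorname{diag}(b)$. Call $w\in\mathbb R^K$ *full* if it has no zero entry. For distinct $b_k$ and full $w$, the space
$$V_e(b,w)=\operatorname{span}(w,Bw,\ldots,B^{e-1}w)$$
has dimension $e$ for $0\leqslant e\leqslant K$. The first lemma is the duality of generalized Reed–Solomon codes (MacWilliams and Sloane, 1977). Lemmas 1 and 3 apply to $\mathbf y$ as well as to $\mathbf x$.

**Lemma 1.** For $0\leqslant e\leqslant K-1$, $\mathbf x$ has degree at most $K-1-e$ at $b$ if and only if it vanishes on $V_e(b,w)$ for some full $w$.

*Proof.* Relate $s$ and $w$ by $s_kw_k\prod_{l\neq k}(b_k-b_l)=1$. Let $P$ be the polynomial of degree less than $K$ that satisfies equation (1). If $j+\deg P\leqslant K-1$, Lagrange's formula shows that $\mathbf xB^jw$ is the coefficient of $z^{K-1}$ in $z^jP(z)$. If $\deg P\leqslant K-1-e$, this coefficient vanishes for all $j<e$. Otherwise it is non-zero for $j=K-1-\deg P<e$. ∎

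Let $\mathcal K$ and $r$ be as in theorem 1. By compactness, we can choose $\kappa>0$ such that every configuration within $2\kappa$ of $\mathcal K$ has exponent at most $r$, and such that, on $\mathcal K$,

$$\|\mathbf x\|\geqslant2\kappa,\qquad\|\mathbf y\|\geqslant2\kappa,\qquad\Big\|\sum_{k\in S}x_k\otimes y_k\Big\|\geqslant2\kappa\quad(S\neq\emptyset). \tag{6}$$

Tensors carry the Hilbert–Schmidt norm. In Appendices A and B, constants depend only on $\mathcal K$, $K$, $m$, $p$, $M$ and $c_0$.

Call $\mathbf x$ *$\nu$-regular at $b$* if its restriction to $V_\nu(b,w)$ has norm at least $\kappa$ for every full $w$.

**Lemma 2.** Let $(\mathbf x,\mathbf y)$ be within $\kappa$ of $\mathcal K$, and let $b$ have distinct entries. Then $\mathbf x$ is $\nu_1$-regular and $\mathbf y$ is $\nu_2$-regular at $b$, for some $1\leqslant\nu_1,\nu_2\leqslant K$ with $\nu_1+\nu_2\leqslant r+1$.

*Proof.* Both maps are $K$-regular, and neither is $0$-regular. Take $\nu_1$ and $\nu_2$ minimal. Then $\|\mathbf x\Pi_1\|<\kappa$ and $\|\mathbf y\Pi_2\|<\kappa$, where $\Pi_1$ and $\Pi_2$ are the orthogonal projections onto some $V_{\nu_1-1}(b,w)$ and $V_{\nu_2-1}(b,u)$. The configuration $(\mathbf x(I-\Pi_1),\mathbf y(I-\Pi_2))$ is within $2\kappa$ of $\mathcal K$. By lemma 1 it has $D\leqslant2K-\nu_1-\nu_2$. Hence $\nu_1+\nu_2-1\leqslant r$. ∎

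In the next two proofs, all spaces are complexified.

**Lemma 3.** Let $\mathbf x$ be part of a configuration within $\kappa$ of $\mathcal K$, and let it be $\nu$-regular at $b$. Let $\zeta\in\mathbb C$ satisfy $|\zeta|=1$ and $|b_k-\zeta|\geqslant\frac12$ for all $k$. There is an operator-valued polynomial $\Phi$ of degree at most $\nu$, with coefficients of norm at most $C$, such that
$$\Phi(\zeta)=I,\qquad\Phi(b_k)x_k=0\quad(k=1,\ldots,K).$$

*Proof.* For full $w$, put $\omega^2=\sum_{j<\nu}\|\mathbf xB^jw\|^2$. Regularity gives a non-zero polynomial $Q$ of degree less than $\nu$ with $\|\mathbf xQ(B)w\|\geqslant\kappa\|Q(B)w\|$. Let $z_i$ be its roots. After multiplication by a complex constant, $Q=Q_1Q_2$, where

$$Q_1(z)=\prod_{|z_i-\zeta|>1/4}\Big(1+\frac{z-\zeta}{\zeta-z_i}\Big),\qquad Q_2(z)=\prod_{|z_i-\zeta|\leqslant1/4}(z-z_i).$$

Both factors have bounded coefficients, and $|Q_2(b_k)|\geqslant4^{-K}$. Therefore
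$$\|Q_1(B)w\|\leqslant4^K\kappa^{-1}\|\mathbf xQ(B)w\|\leqslant C\omega .$$

In the identity
$$\frac1{z-\zeta}=\frac{Q_1(z)}{z-\zeta}-\frac{Q_1(z)-1}{z-\zeta},$$
the last term is a polynomial of degree less than $\nu$ with bounded coefficients. It follows that $\|\mathbf x(B-\zeta)^{-1}w\|\leqslant C\omega$. By continuity this holds for all $w\in\mathbb R^K$.

The linear map $(\mathbf xB^jw)_{j<\nu}\mapsto\mathbf x(B-\zeta)^{-1}w$ is thus well defined and has norm at most $C$. Extend it by 0 on the orthogonal complement of its domain, and then complex-linearly. This gives operators $L_j$ of norm at most $C$ with
$$\mathbf x(B-\zeta)^{-1}=\sum_{j<\nu}L_j\,\mathbf xB^j .$$
Evaluating at the co-ordinate vectors shows that $\Phi(z)=I-(z-\zeta)\sum_{j<\nu}z^jL_j$ has the stated properties. ∎

**Lemma 4.** Let $(\mathbf x,\mathbf y)$ and $(\tilde{\mathbf x},\tilde{\mathbf y})$ be within $\kappa$ of $\mathcal K$. Let $b_k$ and $\tilde b_k$ be real nodes, none with modulus in $(\frac12,2)$, and let $\pi_k$ and $\tilde\pi_k$ be any real weights. Let $\sigma$ be the tensor-valued measure with masses $\pi_k\,x_k\otimes y_k$ at $b_k$ and $-\tilde\pi_k\,\tilde x_k\otimes\tilde y_k$ at $\tilde b_k$. Then

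$$\Big\|\int_{|z|<1}z^i\,\mathrm d\sigma\Big\|\leqslant C\max_{0\leqslant j\leqslant r}\Big\|\int z^j\,\mathrm d\sigma\Big\|,\qquad i=0,1.$$

*Proof.* By continuity we may assume that the nodes are distinct. Lemma 2 gives $(\nu_1,\nu_2)$ at $b$ and $(\tilde\nu_1,\tilde\nu_2)$ at $\tilde b$, with total at most $2r+2$. So $\nu_1+\tilde\nu_2\leqslant r+1$ or $\tilde\nu_1+\nu_2\leqslant r+1$. By symmetry, assume the former.

For $|\zeta|=1$, lemma 3 gives $\Phi$ for $\mathbf x$ at $b$, and $\Psi$ for $\tilde{\mathbf y}$ at $\tilde b$. Then
$$\Theta(z)=\frac{I-\Phi(z)\otimes\Psi(z)}{\zeta-z}$$
is a polynomial of degree at most $r$ with bounded coefficients. At each node, $\Phi\otimes\Psi$ annihilates the corresponding mass. Hence

$$\Big\|\int\frac{\mathrm d\sigma(z)}{\zeta-z}\Big\|=\Big\|\int\Theta(z)\,\mathrm d\sigma(z)\Big\|\leqslant C\max_{0\leqslant j\leqslant r}\Big\|\int z^j\,\mathrm d\sigma\Big\| .$$

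Multiply the integral on the left by $\zeta^i$, integrate over the unit circle and apply Cauchy's formula. ∎

## Appendix B: Proof of theorem 1

*Step 1: the moments.* Let $\alpha$ be smooth, $\|\beta\|=1$ and $|J|=l$. Integration by parts, followed by integration over the directions orthogonal to $\beta$, gives

$$\int_{\mathbb B}\alpha(\beta^{\mathrm T}z)\,\partial^J(1-\|z\|^2)^l\,\mathrm dz=c_{p,l}\,\beta^J\int_{-1}^1\alpha^{(l)}(u)(1-u^2)^{l+(p-1)/2}\,\mathrm du,$$

with $c_{p,l}\neq0$. Integrate by parts again and use Rodrigues' formula. The last integral is then a fixed non-zero multiple of the coefficient of $G_l$ in $\alpha$. Uniform approximation extends the resulting identity to continuous $\alpha$, which proves equation (3).

The weights $\gamma_i=\psi_J(\mathbf Z_i)/f(\mathbf Z_i)$ are admissible in expression (4) and make it the supremum of a centred empirical process. The class $\mathcal G$ has sup-norm entropy $O(1/\epsilon)$ at radius $\epsilon$. By the entropy integral bound (van der Vaart and Wellner (1996), theorem 2.14.1), the minimum of expression (4) has expectation at most $Cn^{-1/2}$.

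We have $|\mu(t_j)|\leqslant M^{1/2}$. Also $|\alpha_k|\leqslant2M$, because $\alpha_k$ has a zero. So each co-ordinate of $F$ is a linear combination of $K+1$ members of $\mathcal G$ with bounded coefficients. The chosen weights are bounded and depend only on the covariates, so $n^{-1}\sum\gamma_i\{Y_i-F(\mathbf Z_i)\}$ has second moment at most $C/n$. Thus, for fixed $L$,

$$E\big(\max_J\|\hat T_J-T_J\|\big)\leqslant Cn^{-1/2}. \tag{7}$$

*Step 2: choice of $L$.* Choose $\tau>0$ with the following property on $\mathcal K$. Moving each $y_k$ by at most $\tau$ moves the configuration by less than $\kappa$, and the sums in expression (6) keep norm at least $\kappa$ even if their terms also receive weights within $\tau$ of 1.

Compact subsets of $\ell^2$ have uniformly small tails. We can therefore choose $L$, and then $\tau'\in(0,\frac12]$, such that
$$y_k(a):=(a^ly_{kl}\mathbf 1_{\{l\leqslant L\}})_{l\geqslant2K-1}$$
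is within $\tau$ of $y_k$ whenever $1-\tau'\leqslant a\leqslant1$.

Take two configurations in $\mathcal K$, with $\delta$-separated indices $\beta$ and $\tilde\beta$. Put $\epsilon=d_{\mathrm H}(\beta,\tilde\beta)$. Let $\Delta$ be the largest norm of the difference between their sums (3), over $2K-1\leqslant|J|\leqslant L$. We shall prove that

$$\epsilon\max(\epsilon,\delta)^{r-1}\leqslant C\Delta. \tag{8}$$

For the fitted and the true parameters, $\Delta\leqslant2\max_J\|\hat T_J-T_J\|$. The theorem then follows from inequalities (7) and (8) and Jensen's inequality.

*Step 3: reduction to one dimension.* Assume that $\epsilon>0$. By symmetry, we may suppose that some $\beta_*\in\{\beta_k\}$ is at distance $\epsilon$ from the set $\{\tilde\beta_k\}$. For any of the $2K$ indices, say $\xi$, the component orthogonal to $\beta_*$ has length
$$\tfrac12\|\xi-\beta_*\|\,\|\xi+\beta_*\|\geqslant c_0\|\xi-\beta_*\|.$$
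A uniform random choice and a union bound therefore give a unit vector $v\perp\beta_*$ with $|v^{\mathrm T}\xi|\geqslant c\|\xi-\beta_*\|$ for all $2K$ indices.

Call $\xi$ *near* if $\|\xi-\beta_*\|\leqslant\tau'$, and *far* otherwise. Let $N\geqslant1$ be the number of near indices, counted with multiplicity. The homogeneous polynomial

$$W(z)=\prod_{\xi\ \mathrm{far}}\Big(\beta_*^{\mathrm T}z-\frac{\beta_*^{\mathrm T}\xi}{v^{\mathrm T}\xi}\,v^{\mathrm T}z\Big)$$

has degree $2K-N$ and bounded coefficients, and it vanishes at the far indices. For near $\beta_k$, put
$$a_k=\beta_*^{\mathrm T}\beta_k,\qquad b_k=v^{\mathrm T}\beta_k/a_k,\qquad\pi_k=W(\beta_k)/a_k^{2K-N}.$$
Then $1-\tau'\leqslant a_k\leqslant1$, $|b_k|\leqslant1$, $|b_k|\asymp\|\beta_k-\beta_*\|$ and $|\pi_k-1|\leqslant C|b_k|$. Define the corresponding quantities for near $\tilde\beta_k$. Let $\sigma$ have masses $\pi_k\,x_k\otimes y_k(a_k)$ at $b_k$ and $-\tilde\pi_k\,\tilde x_k\otimes\tilde y_k(\tilde a_k)$ at $\tilde b_k$, for the near indices.

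For $0\leqslant j<N$ and $2K-1\leqslant l\leqslant L$, consider
$$W(z)\,(v^{\mathrm T}z)^j\,(\beta_*^{\mathrm T}z)^{l-j-2K+N}.$$
The last exponent is non-negative, so this is a homogeneous polynomial of degree $l$ with bounded coefficients. Its value is $\pi_kb_k^ja_k^l$ at a near $\beta_k$ and 0 at a far one, and similarly for the $\tilde\beta_k$. Expanding it in monomials gives $\|\int z^j\,\mathrm d\sigma\|\leqslant C\Delta$ for $j<N$. The same bound follows for every $j\leqslant r$, on reducing $z^j$ modulo the monic polynomial whose roots are the $N$ near nodes.

Suppose that $0<s\leqslant1$ and that no near node has modulus in $(s/2,2s)$. Apply lemma 4 to the nodes divided by $s$, giving each far component weight 0, node 2 and its original $y_k$ or $\tilde y_k$. This yields

$$\Big\|\int_{|z|<s}(z/s)^i\,\mathrm d\sigma\Big\|\leqslant C\Delta s^{-r},\qquad i=0,1. \tag{9}$$

*Step 4: choice of the scale.* Consider $s=c_1\epsilon4^{-j}$ for $j=1,\ldots,K$, where $c_1$ is a small constant. All near nodes $\tilde b_k$ have modulus at least $2s$. The $K$ intervals $(s/2,2s)$ are disjoint, and at most $K-1$ of the $b_k$ are non-zero. Hence inequality (9) applies to one of these values of $s$. The interval $|z|<s$ contains the node of $\beta_*$, and all weights in it are within $\tau$ of 1. For $i=0$, the left-hand side is therefore at least $\kappa$. This gives $\epsilon^r\leqslant C\Delta$, which proves inequality (8) when $\epsilon\geqslant c_2\delta$, for any fixed $c_2>0$.

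If $\epsilon<c_2\delta$, take $s=c_1\delta$, with $c_2$ small relative to $c_1$. By separation, there are exactly two nodes of modulus less than $2s$. One is the node 0 of $\beta_*$. The other is a node $\tilde b_k$ with $c\epsilon\leqslant|\tilde b_k|\leqslant s/2$. Inequality (9) with $i=1$ gives $\kappa c\epsilon/s\leqslant C\Delta s^{-r}$. Hence $\epsilon\delta^{r-1}\leqslant C\Delta$, and inequality (8) follows. ∎

## Appendix C: Proof of theorem 2

Let $(\mathbf x^0,\mathbf y^0)$ be the configuration of $(\rho^0,\alpha^0)$. By the Arzelà–Ascoli theorem, the configurations of $\mathcal P(\eta,0)$ have compact closure, and they lie within $C\eta$ of $(\mathbf x^0,\mathbf y^0)$. For small $\eta$, all configurations in this closure satisfy condition 1 and have exponent at most $r$. Theorem 1 gives the upper bound. For the lower bound we construct two models.

*Step 1: eigenfunctions with prescribed grid values.* The functionals $\varphi\mapsto\varphi(t_j)$ and $\varphi\mapsto\langle\varphi,\rho_l^0\rangle$ are linearly independent on $C^2[0,1]$. Let $\phi_j$, $\chi_l$ be a dual family in $C^2[0,1]$. For a symmetric matrix $H$, the functions
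$$\rho_k=\rho_k^0+\sum_j(x_{kj}-x_{kj}^0)\phi_j+\sum_lH_{kl}\chi_l$$
have grid values $\mathbf x$. At $(\mathbf x,H)=(\mathbf x^0,0)$, their Gram matrix is $I$ and its derivative in $H$ is $H\mapsto2H$. By the implicit function theorem, there is an open neighbourhood $\mathcal O$ of $\mathbf x^0$ in which every $\mathbf x$ arises from orthonormal functions within $\eta$ of $\rho^0$ in $C^2$.

*Step 2: a nearby system on a rational curve.* By equation (2) and lemma 1, there are $e_1,e_2\geqslant0$ with $e_1+e_2+1=r$ and the following property. Arbitrarily close to $(\mathbf x^0,\mathbf y^0)$ there is a configuration $(\mathbf x,\mathbf y)$ such that $\mathbf x$ vanishes on $V_{e_1}(b,w)$ and $\mathbf y$ vanishes on $V_{e_2}(b,u)$, for some $b$ with distinct entries and full $w$ and $u$.

Let $\Pi$ be the orthogonal projection onto $V_{e_2}(b,u)$. Then $\|\mathbf y^0\Pi\|\leqslant\|\mathbf y^0-\mathbf y\|$. By condition 2, the seminorm $v\mapsto|v^{\mathrm T}\alpha^0|_*$ on $\mathbb R^K$ vanishes on the kernel of $\mathbf y^0$, so it is at most $C\|\mathbf y^0v\|$. Each component of $\Pi\alpha^0$ therefore has seminorm at most $C\|\mathbf y^0-\mathbf y\|$.

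Take a vector $g^0$ of polynomials that is close to $\alpha^0$ in $C^2$, and put $g=(I-\Pi)g^0$. We can thus fix $b$, $w$, $u$, a map $\mathbf x\in\mathcal O$ and polynomials $g_k$ with $|g_k-\alpha_k^0|_*<\eta/2$, such that

$$\mathbf xB^iw=0\quad(0\leqslant i<e_1),\qquad u^{\mathrm T}B^ig\equiv0\quad(0\leqslant i<e_2). \tag{10}$$

These objects do not depend on $n$ or $\delta$. The constants below may depend on them.

*Step 3: a perturbation of rank 1.* For small $\theta\geqslant0$, the matrix $B_\theta=B+\theta wu^{\mathrm T}$ has simple real eigenvalues. We can write
$$B_\theta=S_\theta\operatorname{diag}\{b_k(\theta)\}S_\theta^{-1},\qquad b_k(\theta)=b_k+\theta w_ku_k+O(\theta^2),$$
with $S_\theta\to S_0=I$. For small $h>0$, put $n_k=\{1+h^2b_k(\theta)^2\}^{1/2}$. Define model $\theta$ by taking $\mu=0$, uniform $\mathbf Z$, grid values $\mathbf xS_\theta$ and

$$\beta_k(\theta)=n_k^{-1}(1,h\,b_k(\theta),0,\ldots,0)^{\mathrm T},\qquad\alpha_k(v)=(S_\theta^{-1}g)_k(n_kv)-\text{constant},$$

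where the constant makes $E\{\alpha_k(\beta_k^{\mathrm T}\mathbf Z)\}=0$.

There are $h_0,\theta_0,c_3>0$ such that, for $h\leqslant h_0$ and $\theta\leqslant\theta_0$, the eigenfunctions and links lie in the required neighbourhoods, assumption (b) holds and the indices are $c_3h$-separated. Since $w_ku_k\neq0$, we may also assume that

$$d_{\mathrm H}\{\beta(\theta),\beta(0)\}\geqslant c\,h\theta. \tag{11}$$

By Taylor's formula, the regression function $F_\theta$ is the centred version of the finite sum
$$\sum_{j\geqslant0}\frac{(hz_2)^j}{j!}\,\mathbf xB_\theta^{\,j}\,g^{(j)}(z_1).$$
Every term in the expansion of $B_\theta^{\,j}-B^j$ contains a factor $\theta$. It begins with some $B^iw$ and ends with some $u^{\mathrm T}B^{i'}$, where $i+i'\leqslant j-1$. By equations (10), it contributes nothing unless $i\geqslant e_1$ and $i'\geqslant e_2$, which forces $j\geqslant r$. Hence

$$\sup_{\mathbb B}\|F_\theta-F_0\|\leqslant C\theta h^r. \tag{12}$$

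*Step 4: scores and errors.* Let $\Gamma_\theta$ be the covariance matrix of $(\alpha_k(\beta_k^{\mathrm T}\mathbf Z))_k$. Fix a diagonal matrix $\Lambda$ with strictly decreasing entries, so large that $\Lambda\succeq2\Gamma_\theta$ in all these models. Define the scores by adding an independent $N(0,\Lambda-\Gamma_\theta)$ vector to $(\alpha_k(\beta_k^{\mathrm T}\mathbf Z))_k$. They are uncorrelated, with covariance matrix $\Lambda$.

For a large fixed $v_0$, take $U$ normal with covariance matrix $v_0I-\mathbf xS_\theta(\Lambda-\Gamma_\theta)S_\theta^{\mathrm T}\mathbf x^{\mathrm T}$. For $\eta\leqslant1$, both $\Lambda$ and $v_0$ can be chosen in terms of $(\rho^0,\alpha^0)$ alone, so assumptions (a)–(d) hold for large $M$. Given $\mathbf Z$, the observation $Y$ is $N\{F_\theta(\mathbf Z),v_0I\}$. By inequality (12), the Kullback–Leibler divergence between the samples under models $\theta$ and 0 satisfies

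$$\mathrm{KL}\leqslant Cn\theta^2h^{2r}. \tag{13}$$

Suppose now that the links are independent. Then $\mathbf y^0$ is injective, so $e_2=0$ and $u$ is unrestricted. Choose $u=\Lambda^{-1}w$. The matrix $\Lambda^{-1/2}B_\theta\Lambda^{1/2}$ is then symmetric, and we may take $S_\theta=\Lambda^{1/2}O_\theta\Lambda^{-1/2}$ with $O_\theta$ orthogonal. Thus $S_\theta\Lambda S_\theta^{\mathrm T}=\Lambda$. With $U=0$, the conditional law of $Y$ is normal on the range of $\mathbf x$, with mean $F_\theta(\mathbf Z)$ and covariance matrix
$$\mathbf x\Lambda\mathbf x^{\mathrm T}-\operatorname{cov}\{F_\theta(\mathbf Z)\}\succeq\tfrac12\mathbf x\Lambda\mathbf x^{\mathrm T}.$$
These matrices are uniformly non-singular on that range. By inequality (12), the means and the covariances under models $\theta$ and 0 both differ by $O(\theta h^r)$. So inequality (13) again holds.

*Step 5: conclusion.* Take
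$$h=\max(\delta/c_3,\ n^{-1/(2r)}),\qquad\theta=c_4n^{-1/2}h^{-r}\leqslant c_4 .$$
For small $c_4$, small $\delta$ and large $n$, both models belong to $\mathcal P(\eta,\delta)$ and $\mathrm{KL}\leqslant\frac12$. By Pinsker's inequality and Le Cam's two-point bound (Tsybakov (2009), chapter 2), the minimax risk is at least a constant multiple of the distance (11). Finally, $h\theta=c_4n^{-1/2}h^{1-r}\asymp R_n(\delta,r)$. ∎

## Appendix D: Proofs of theorems 3 and 4

*Proof of theorem 3.* (a) A map of degree at most $d$ has rank at most $d+1$, and this bound persists in limits. Hence $D\geqslant m_0+q-2$, which is the upper bound.

For the lower bound, fix $b$ with distinct entries and put $e=\lceil K/m_0\rceil-1$. Since $em_0<K$, some $w\neq0$ satisfies $\mathbf xB^jw=0$ for all $j<e$. If $w$ had at most $e$ non-zero entries, a polynomial of degree less than $e$ would isolate one of them. This would give $x_k=0$ for some $k$, contrary to condition 1.

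The vectors $B^jw$, $j<e$, are therefore linearly independent. Their span is the limit of $V_e(b,w')$ as full vectors $w'$ tend to $w$. If $\Pi'$ is the orthogonal projection onto $V_e(b,w')$, then $\mathbf x(I-\Pi')\to\mathbf x$. Treat $\mathbf y$ in the same way, with the same $b$, and apply lemma 1.

(b) If $q=K$, the degree $d_2=K-1$ is necessary, and it is sufficient at every $b$. Hence $r=K-d(\mathbf x)$. The lower bound follows from part (a).

In equation (1), a real fractional linear change of the variable moves $b_1,b_2,b_3$ to $0,1,2$. It preserves the form of the equation, except that one node may go to infinity, and that case is a limit of the others. We may also take $s_1=1$. Thus $\{\mathbf x:d(\mathbf x)\leqslant d\}$ lies in the closure of the image of a polynomial map in $m(d+1)+2K-4$ variables. This closure is semialgebraic, of at most that dimension. It is a null set unless $m(d+1)+2K-4\geqslant mK$, that is, unless $K-d\leqslant1+(2K-4)/m$.

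(c) Put $d=\lceil(K+1)/3\rceil$, so that $K\leqslant3d-1$. By theorem 1.1 of Itenberg *et al.* (2003), at least $d!/2$ real rational curves of degree $d$ pass through any $3d-1$ generic points of the real projective plane.

Generic points are non-singular on these curves. Indeed, the curves form a family of dimension $3d-1$, and each has finitely many singular points. The $(3d-1)$-tuples that lie on a curve and include one of its singular points therefore form a set of dimension at most $6d-3$, which is less than $2(3d-1)$.

Such a curve consequently has a real parameterization that reaches the given points at distinct real parameter values, which may be taken finite. Maps of degree at most $d$ are thus dense, and $d(\mathbf x)\leqslant d$ for every $\mathbf x$. This gives $r\geqslant K-d=\lfloor(2K-1)/3\rfloor$. Part (b) gives the reverse inequality almost everywhere. ∎

*Proof of theorem 4.* (a) Put $\omega_k=(k-\frac12)\pi/m$, so that $\sin\omega_k\neq0$. Then $\rho_k(t_j)=\sqrt2\sin(\omega_k)P_{j-1}(\cos\omega_k)$, where $P_{j-1}$ is the Chebyshev polynomial of the second kind of degree $j-1$. In particular $x_k\neq0$. Perturbing any coinciding values of $\cos\omega_k$ shows that $d(\mathbf x)\leqslant m-1$. The first $m$ cosines are distinct, so $\mathbf x$ has rank $m$ and $d(\mathbf x)=m-1$.

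(b) We use the squaring device that Wieschebrink (2010) applied to subcodes of Reed–Solomon codes. If $\mathbf x$ has degree at most $d$, then $(x_k\otimes x_k)_k$ has degree at most $2d$, and hence rank at most $2d+1$. This rank bound persists in limits. It suffices to show that the $x_k\otimes x_k$ are linearly independent for almost every grid, since then $x_k\neq0$ and $d(\mathbf x)\geqslant(K-1)/2$.

We have $\rho_k(t)=\sin(\pi t/2)\,Q_{k-1}(\cos\pi t)$, where $Q_{k-1}$ is a polynomial of exact degree $k-1$. Put $\xi_j=\cos\pi t_j$ and choose $K$ different pairs $i\leqslant j$. Up to row factors that are non-zero when all $t_j>0$, the corresponding minor is
$$\det\{Q_{k-1}(\xi_i)\,Q_{k-1}(\xi_j)\}_{(i,j),\,k}.$$
Its homogeneous part of highest degree is a non-zero multiple of the Vandermonde determinant of the $K$ distinct monomials $\xi_i\xi_j$. The minor is therefore a non-zero polynomial in $\xi$, and it vanishes only for a null set of grids. ∎
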